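# How far does the most robust location travel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the threshold model of Carrizosa and Nickel, a facility is placed so as to tolerate the largest error in the estimated demand before the transportation cost exceeds a budget $B$. We ask how far this most robust location travels as $B$ runs through all its values. Assume that the demand points are not collinear, the feasible region is closed and convex, and errors are measured by an absolute norm. For $l_p$ distances with $1<p\le 2$, the distance travelled is at most $C(p-1)^{-2}R$, where $R$ is the optimal value of the minimax problem. The constant $C$ is independent of the number of points, the weights, the error norm and the dimension. For every other $p$ there is no bound proportional to $R$, and with Manhattan distances four demand points can produce infinite length. In the plane we determine all norms that admit such a bound: they are those whose curvature measure has a density in the Muckenhoupt class $A_1$.

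**Key words:** Location, Continuous, Robustness, Parametric programming, Weber problem, Muckenhoupt weights

## 1 Introduction

A facility at $x$ that serves a finite set $A$ of demand points with demands $\omega=(\omega_a)_{a\in A}$ incurs the transportation cost
$$TC(\omega,x)=\sum_{a\in A}\omega_a\,\gamma(x-a),$$
where the norm $\gamma$ measures distance. For the case in which only an estimate $\hat\omega$ is available, Carrizosa and Nickel [4] fix a budget $B$ and an error norm $\|\cdot\|$, and maximize the robustness
$$\rho_B(x)=\inf\{\|\omega-\hat\omega\| : TC(\omega,x)>B,\ \omega\ge0\}$$
over a region $S$. Further work on this criterion includes [2] and [5].

The budget is the planner's choice, and the recommended site depends on it. A tight budget forces the site to be almost optimal for $\hat\omega$, while a generous one favours sites that are insensitive to errors. In between, the site follows a trajectory. Can this trajectory be much longer than the region is wide, so that the recommendation swings back and forth as the budget rises?

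The closest earlier work falls into three groups.

1. Location theory has studied sensitivity to the weights [11], weights that change with time [9], and the shape and computation of efficient sets [13], [14]. The trajectory is such an efficient set. We know of no earlier bound on its length that is uniform in the number of demand points.
2. The trajectory is a regularization path: it consists of the minimizers of $F+qD$, $q>0$, for two convex functions $F$ and $D$. Convexity alone gives no bound. Torralba constructed a bounded Tikhonov path of infinite length, and Bolte and Pauwels gave smooth planar examples, see [3, Section 5.4].
3. Steepest descent curves of convex functions, and more generally self-contracted curves, have length at most a dimension-dependent multiple of their diameter [12], [7], [18]. Our trajectory need not be self-contracted (Example 3.6).

We show that the answer is decided by the distance norm $\gamma$. One inequality on $\gamma$ gives a bound that holds in every dimension and for every absolute error norm, and in the plane this inequality is also necessary. The bound covers two classical curves as special cases. One is the path of the Weber point along a segment of positive weight vectors. The other is the path of the cent-dian from the median to the center.

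The main difficulty is that, when the demand is concentrated near a line, the optimal site can move along that line arbitrarily fast. Cohen, Lee, Miller, Pachocki and Sidford [6] exploited the fact that there is only one such fast direction, in their analysis of a central path for the Euclidean Weber problem. To bound a length one must also exclude fast reversals along this direction, and this is the main step of our proof.

Section 2 fixes the model and states the results. Section 3 proves the length bound, and Section 4 characterizes the planar norms. Conclusions follow in Section 5, and one technical proof is placed in the Appendix.

## 2 The model

Let $\gamma$ be a norm on $\mathbb R^n$, $n\ge2$. Put $d_a(x)=\gamma(x-a)$ and $d(x)=(d_a(x))_{a\in A}$. An *instance* consists of $A$, $\hat\omega$, $\|\cdot\|$ and $S$, subject to the following assumptions.

- **(A1)** $A\subset\mathbb R^n$ is finite and not contained in a line.
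- **(A2)** All $\hat\omega_a$ are positive, and $\|\cdot\|$ is absolute, that is, it depends only on the absolute values of the coordinates.
- **(A3)** $S\subseteq\mathbb R^n$ is nonempty, closed and convex.

### 2.1 A parametric reformulation

The dual norm $\|\cdot\|^\circ$ is absolute and hence monotone [1]. Define the convex functions
$$F(x)=TC(\hat\omega,x),\qquad D(x)=\|d(x)\|^\circ ,$$
and let $z^*=\min_S F$ and $D_*=\min_S D>0$. By [4, Proposition 2.2],
$$\rho_B(x)=\max\Big\{0,\frac{B-F(x)}{D(x)}\Big\}.\tag{2.1}$$
The proof of (2.1) involves only the vector $d(x)$, so it holds in every dimension. Only budgets $B>z^*$ are of interest. The next statement is Dinkelbach's parametrization [8], which is also used in [4].

**Proposition 2.1.** *The function $\Gamma(q)=\min_S(F+qD)$ is an increasing bijection from $(0,\infty)$ onto $(z^*,\infty)$. The most robust locations for $B=\Gamma(q)$ are the minimizers of $F+qD$ on $S$.*

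*Proof.* The function $\Gamma$ is concave and tends to $z^*$ as $q\to0$. It satisfies $\Gamma(q')\ge\Gamma(q)+(q'-q)D_*$ for $q'>q$. For $x\in S$ we have $(\Gamma(q)-F(x))/D(x)\le q$, with equality exactly at the minimizers. □

The *length of the trajectory* is
$$L=\sup\sum_{j=1}^{N-1}\gamma(x_{j+1}-x_j),$$
where the supremum is over all $N$, all budgets $z^*<B_1<\dots<B_N$, and all choices of a most robust location $x_j$ for $B_j$. We compare it with
$$R=\min_{x\in S}\max_{a\in A}d_a(x).$$
If $S=\mathbb R^n$, then $R\le\operatorname{diam}A$.

### 2.2 Main results

We treat subgradients as linear functionals. Thus $\varphi\in\partial\gamma(X)$ means that $|\varphi|\le\gamma$ and $\varphi(X)=\gamma(X)$. We say that $\gamma$ satisfies *condition (C) with constant* $\kappa\in(0,1]$ if
$$\big(\gamma(X)+\gamma(Y)\big)\big(\gamma(Y)-\varphi(Y)\big)\ \ge\ \kappa\,\gamma(Z)\big(\gamma(Z)-|\varphi(Z)|\big)\tag{C}$$
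for all $X,Y\in\mathbb R^n$ and $\varphi\in\partial\gamma(X)$, where $Z=Y-X$.

**Theorem 2.2.** *Let $\gamma$ satisfy (C) with constant $\kappa$. In every instance, the most robust location is unique for each $B>z^*$, and*
$$L\le 2\cdot10^5\,\kappa^{-2}R .$$

For the plane, write $e_\theta=(\cos\theta,\sin\theta)$, $\ell_\theta(x)=\det(e_\theta,x)$ and $h(\theta)=\gamma(e_\theta)$. The distribution $m=(h+h'')/2$ is a nonnegative $\pi$-periodic measure on $\mathbb R$, and
$$\gamma(x)=\int_{[0,\pi)}|\ell_\theta(x)|\,dm(\theta).\tag{2.2}$$
This is the classical fact that centrally symmetric planar convex bodies are zonoids [16]. We call $m$ the *curvature measure* of $\gamma$. For a $C^2$ norm, its density agrees with the curvature of the unit circle up to a factor bounded above and below.

A locally integrable function $w\ge0$ is an *$A_1$ weight* [17] if there is a $K$ such that $\int_I w\le K|I|\operatorname{ess\,inf}_I w$ for every bounded interval $I$.

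**Theorem 2.3.** *For a norm $\gamma$ on $\mathbb R^2$ the following are equivalent.*

1. *$L/R$ is bounded over all instances.*
2. *$L/R$ is bounded over all instances with $S=\mathbb R^2$ and a polyhedral error norm.*
3. *The curvature measure is absolutely continuous, and its density is an $A_1$ weight.*
4. *$\gamma$ satisfies (C) for some $\kappa$.*

**Corollary 2.4.** *For $l_p$ distances in $\mathbb R^n$, $n\ge2$, the ratio $L/R$ is bounded over all instances if and only if $1<p\le2$. In that range $L\le C(p-1)^{-2}R$ with an absolute constant $C$.*

The long trajectories that we construct do not rely on ties. At each budget used, the most robust location is unique.

## 3 Bounding the length

Throughout this section $\gamma$ satisfies (C), except in Subsection 3.4, where the condition is verified. A unit vector is one with $\gamma(v)=1$.

### 3.1 Consequences of condition (C)

**Lemma 3.1.** *Let $u,v$ be unit vectors, $\psi\in\partial\gamma(u)$ and $b=1-\psi(v)$. Then*
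$$\gamma(v-u)^2\le 4b/\kappa .\tag{3.1}$$
*Moreover, for every linear functional $\varphi$ with $|\varphi|\le\gamma$ and every $\theta\in(0,1]$,*
$$|\varphi(v-u)|\le\theta\big(1-|\varphi(u)|\big)+\frac{4b}{\kappa\theta}.\tag{3.2}$$

The proof is in the Appendix. By (3.1), $\gamma$ is a strictly convex norm. With (A1) and (A2) this makes $F$ strictly convex. Hence $F+qD$ has a unique minimizer $x_q$ on $S$.

**Lemma 3.2.** *Let $v,w$ be unit vectors with $\gamma(v-w)\ge1/2$. Let $\varphi,\psi$ be linear functionals with $|\varphi|,|\psi|\le\gamma$, and put $e=(1-|\psi(v)|)+(1-|\psi(w)|)$. Then for every $\theta>0$,*
$$|\varphi(v+w)|\le\theta\big(1-|\varphi(w)|\big)+\frac e\kappa\Big(64+\frac{16}\theta\Big).$$

*Proof.* The case $\psi=0$ is trivial. Scaling $\psi$ up to dual norm one does not increase $e$. So we may assume that $\psi\in\partial\gamma(u)$ for a unit vector $u$ and, after a change of sign, that $\psi(w)\ge0$.

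If $\psi(v)\ge0$, then (3.1) gives $1/4\le2\gamma(v-u)^2+2\gamma(w-u)^2\le8e/\kappa$. Hence $|\varphi(v+w)|\le2\le64e/\kappa$.

If $\psi(v)<0$, apply (3.2) to $w$ and to $-v$ with the parameter $\theta'=\min\{1,\theta/4\}$. This gives
$$|\varphi(v+w)|\le2\theta'\big(1-|\varphi(u)|\big)+\frac{4e}\kappa\Big(1+\frac4\theta\Big).$$
Applying (3.2) to $w$ with parameter $1/2$ gives $1-|\varphi(u)|\le2(1-|\varphi(w)|)+16e/\kappa$. Substitution completes the proof. □

### 3.2 Turns are slow

Let $(y_t)$ be a family of points indexed by an interval of positive numbers. For $s<r<t$ with $y_s\ne y_r$ and $y_r\ne y_t$, put
$$v=\frac{y_r-y_s}{\gamma(y_r-y_s)},\qquad w=\frac{y_t-y_r}{\gamma(y_t-y_r)} .$$
We call $(s,r,t)$ a *turn* if $\gamma(v-w)\ge1/2$. Its *speed* is
$$\min\Big\{\frac{\gamma(y_r-y_s)}{r-s},\ \frac{\gamma(y_t-y_r)}{t-r}\Big\}.$$
A bound on the speed of turns is enough to bound the length.

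**Lemma 3.3.** *Suppose that the parameters lie in $(0,T]$, the family has diameter at most $\Delta$, and every turn $(s,r,t)$ has speed at most $M/\sqrt t$. Then the family has length at most $2\Delta+10M\sqrt T$.*

*Proof.* Take parameters $t_0<\dots<t_N$. Write $y_j$ for $y_{t_j}$ and put $\tau_j=2M\sqrt{t_j}$. Call a pair $i<j$ *fast* if $\gamma(y_j-y_i)>\tau_j-\tau_i$.

If $(i,j)$ and $(j,j+1)$ are both fast, then both quotients in the definition of speed exceed $M/\sqrt{t_{j+1}}$. So $(t_i,t_j,t_{j+1})$ is not a turn. Any $\varphi\in\partial\gamma(v)$ then has $\varphi(w)\ge1/2$, and therefore
$$\gamma(y_{j+1}-y_i)\ge\gamma(y_j-y_i)+\tfrac12\gamma(y_{j+1}-y_j).\tag{3.3}$$

Fix $i<N$. Let $k$ be the first index after $i$ for which $(i,k)$ is not fast, or $k=N$ if there is none. For $i\le j<k$,
$$\gamma(y_{j+1}-y_j)\le2\big(\gamma(y_{j+1}-y_i)-\gamma(y_j-y_i)\big)+3(\tau_{j+1}-\tau_j).$$
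This is trivial for $j=i$. For $j>i$ it follows from (3.3) if $(j,j+1)$ is fast, and from the triangle inequality if it is not.

Summing, the polygon from $y_i$ to $y_k$ has length at most $2\gamma(y_k-y_i)+3(\tau_k-\tau_i)$. This is at most $5(\tau_k-\tau_i)$ when $(i,k)$ is not fast. Start at $i=0$ and restart at each $k$. Only the last piece can end with a fast pair, so the total is at most $2\Delta+5(\tau_N-\tau_0)$. □

Now let $(P,G)$ be either $(F,D)$ or $(D/D_*,F)$, and let $y_t$ be the minimizer of $P+tG$ on $S$. Each of $P$ and $G$ is a nondecreasing sublinear function of $d(x)$. For $F$ this function is $z\mapsto\hat\omega^\top z$, and for $D$ it is $z\mapsto\|z^+\|^\circ$.

Fix $r>0$. The optimality condition at $y_r$ and the chain rule for a nondecreasing convex outer function [10, Theorem VI.4.3.1] give vectors $\mu,\nu\ge0$ and functionals $\varphi_a\in\partial\gamma(y_r-a)$ such that
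$$\mu^\top d(y)\le P(y),\quad \nu^\top d(y)\le G(y)\quad\text{for all }y,\text{ with equality at }y=y_r,\tag{3.4}$$
$$\sum_a(\mu_a+r\nu_a)\,\varphi_a(y-y_r)\ge0\quad\text{for all }y\in S.\tag{3.5}$$
Here $\mu$ and $\nu$ are subgradients of the outer functions. In particular, the vector belonging to $F$ is $\hat\omega$, and a vector belonging to $D$ has coordinate sum at most $\|(1,\dots,1)\|^\circ$.

**Lemma 3.4.** *Let $(s,r,t)$ be a turn, with $\mu,\nu$ chosen at $r$ as above. Put $l_a=d_a(y_s)+d_a(y_r)+d_a(y_t)$ and*
$$U=\sum_a\nu_a,\qquad V=\sum_a\nu_al_a,\qquad W=\sum_a\frac{\mu_a+s\nu_a}{l_a}.$$
*Then the speed of the turn is at most*
$$\kappa^{-2}\Big(128\,\frac UW+8\sqrt{\frac V{tW}}\Big).$$

*Proof.* Put $g=\sum_a\nu_a\varphi_a$ and $\beta_a(y)=\gamma(y-a)-\varphi_a(y-a)$, so that
$$d_a(y)=d_a(y_r)+\varphi_a(y-y_r)+\beta_a(y).$$
For $k\in\{s,t\}$, the optimality of $y_k$, together with (3.4) and (3.5), gives
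$$0\ge(P+kG)(y_k)-(P+kG)(y_r)\ge(k-r)\,g(y_k-y_r)+\sum_a(\mu_a+k\nu_a)\beta_a(y_k).\tag{3.6}$$
Write $b_a(u)=1-|\varphi_a(u)|$ for a unit vector $u$. Condition (C) yields
$$\beta_a(y_s)\ge\kappa\,\gamma(y_r-y_s)^2\,\frac{b_a(v)}{l_a},\qquad \beta_a(y_t)\ge\kappa\,\gamma(y_t-y_r)^2\,\frac{b_a(w)}{l_a}.$$
Let $\Lambda$ be $\kappa$ times the speed. Divide (3.6) by $|k-r|\,\gamma(y_k-y_r)$ and add the two cases:
$$\Lambda\sum_a\frac{(\mu_a+s\nu_a)b_a(v)+(\mu_a+t\nu_a)b_a(w)}{l_a}\le-g(v+w).\tag{3.7}$$
The sum in (3.7) is at least each of
$$E=\sum_a\frac{\mu_a+s\nu_a}{l_a}\big(b_a(v)+b_a(w)\big),\qquad E'=t\sum_a\frac{\nu_a\,b_a(w)}{l_a}.$$

We have $E>0$. Indeed, all $\mu_a+s\nu_a$ are positive, and by (3.1) the equality $b_a(v)=0$ forces $a$ to lie on the line $y_r+\mathbb Rv$. By (A1) this cannot hold for every $a$.

By averaging, some $a_0\in A$ has $b_{a_0}(v)+b_{a_0}(w)\le E/W$. For each $a$, apply Lemma 3.2 with $\varphi=\varphi_a$, $\psi=\varphi_{a_0}$ and $\theta=\Lambda t/(2l_a)$. Then (3.7) gives
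$$\frac\Lambda2(E+E')\le\sum_a\nu_a|\varphi_a(v+w)|\le\frac\Lambda2E'+\frac E{\kappa W}\Big(64U+\frac{32V}{\Lambda t}\Big).$$
Cancelling $\Lambda E'/2$ and dividing by $E$, we obtain
$$\Lambda^2\le\frac{128U}{\kappa W}\Lambda+\frac{64V}{\kappa tW}.$$
Hence $\Lambda\le128U/(\kappa W)+8\sqrt{V/(\kappa tW)}$, and the claim follows since $\kappa\le1$. □

### 3.3 Proof of Theorem 2.2

Uniqueness was noted after Lemma 3.1. Let $y\in S$ attain $R$. For each $q$, some $a$ has $d_a(x_q)\le d_a(y)\le R$, since otherwise $y$ would be better than $x_q$. As $\operatorname{diam}A\le2R$, all distances $d_a(x_q)$ are at most $3R$.

Multiplying $F$ or $D$ by a positive constant only reparametrizes the trajectory. After also rescaling the space, we may assume that
$$3R=1,\qquad\sum_a\hat\omega_a=1,\qquad\|(1,\dots,1)\|^\circ=1 .$$
Then $l_a\le3$ in Lemma 3.4, $D_*\le1$, and the trajectory has diameter at most $2$. We split the range of $q$ into three parts.

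*Small $q$.* For $q\le3$ take $(P,G)=(F,D)$ and $t=q$. Then $U\le1$, $V\le3$ and $W\ge1/3$. Every turn has speed at most
$$\kappa^{-2}\big(384+24/\sqrt t\,\big)\le700\,\kappa^{-2}/\sqrt t .\tag{3.8}$$
By Lemma 3.3, this part has length at most $12200\,\kappa^{-2}$.

*Large $q$.* For $q\ge1/D_*$ take $(P,G)=(D/D_*,F)$ and $t=1/(qD_*)\le1$. By (3.4), $\sum_a\mu_a\ge\mu^\top d(y_r)=P(y_r)\ge1$. So again $U\le1$, $V\le3$ and $W\ge1/3$, and (3.8) holds. This part has length at most $7100\,\kappa^{-2}$.

*Intermediate $q$.* The remaining values, if any, are covered by the intervals $[Q,2Q]$ with $Q=3\cdot2^j<1/D_*$, $j\ge0$. The triangle inequality and the monotonicity of $\|\cdot\|^\circ$ give
$$\gamma(x-x')\le D(x)+D(x')\quad\text{for all }x,x'.$$
Let $c$ minimize $D$ on $S$. Then
$$q\big(D(x_q)-D_*\big)\le F(c)-F(x_q)\le\gamma(c-x_q)\le D(x_q)+D_* .$$
Hence $D(x_q)\le2D_*$ for $q\ge3$, and these points $x_q$ form a set of diameter at most $4D_*$.

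On $[Q,2Q]$ take $(P,G)=(F,D)$. Then $W\ge1/3$, and $V\le6D_*$ by (3.4). The Cauchy–Schwarz inequality gives
$$U^2\le V\sum_a\nu_a/l_a\le VW/s\le2VW/t .$$
So every turn has speed at most
$$\kappa^{-2}(128\sqrt2+8)\sqrt{18D_*/t}\le810\,\kappa^{-2}\sqrt{D_*/t}.$$
By Lemma 3.3, the length on $[Q,2Q]$ is at most
$$8D_*+8100\,\kappa^{-2}\sqrt{2QD_*}\le11500\,\kappa^{-2}\sqrt{QD_*}.$$
The numbers $\sqrt{QD_*}$ are less than $1$ and form a geometric progression with ratio $\sqrt2$. Their sum is therefore less than $3.5$.

The three parts have total length less than $60000\,\kappa^{-2}=180000\,\kappa^{-2}R$. □

### 3.4 Verifying condition (C)

**Lemma 3.5.** *Let $\gamma$ be any norm and $0<c\le1$. Suppose that, for every unit vector $v$ and every line $X+\mathbb Rv$ missing the origin, the function $g(t)=\gamma(X+tv)$ satisfies*
$$g\,g''\ge c\,(1-|g'|)\quad\text{almost everywhere}.\tag{3.9}$$
*Then (C) holds with $\kappa=c/4$. In particular, $l_p$ satisfies (C) with $\kappa=(p-1)/4$ for $1<p\le2$, in every dimension.*

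*Proof.* Write $Y=X+\zeta v$ with $\zeta>0$ and $v$ a unit vector. If $X=0$, then (C) is immediate. If $X\neq0$ is parallel to $v$, its right side vanishes.

Otherwise put $b=1-|\varphi(v)|$ and $l=\gamma(X)+\gamma(Y)$. Then $\zeta\le l$, and $g\le l$ on $[0,\zeta]$. For almost every $t\in(0,\zeta)$,
$$g'(t)-\varphi(v)\ge\frac{cbt}{2l}.$$
This is clear if the left side is at least $b/2$. If it is smaller, then $1-|g'|\ge b/2$ almost everywhere on $(0,t)$, and we use (3.9) with $g'(t)-\varphi(v)\ge\int_0^tg''$. Integration over $(0,\zeta)$ gives $\gamma(Y)-\varphi(Y)\ge cb\zeta^2/(4l)$, which is (C).

For $l_p$, write $x=X+tv$ and omit the coordinates that vanish identically. Except at finitely many $t$,
$$g\,g''=(p-1)\Big(g^{2-p}\sum_i|x_i|^{p-2}v_i^2-g'^2\Big).$$
As in the usual proof that $l_p$ is 2-uniformly convex, Hölder's inequality gives
$$1=\sum_i|v_i|^p\le\Big(g^{2-p}\sum_i|x_i|^{p-2}v_i^2\Big)^{p/2}.$$
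Hence $gg''\ge(p-1)(1-g'^2)\ge(p-1)(1-|g'|)$. □

**Example 3.6.** Take Euclidean distances and $S=\mathbb R^2$, and let $A=\{a,b,c\}$ be an equilateral triangle. Let $\hat\omega=(30,1,28)$ and $\|z\|^\circ=|z_a|+30|z_b|+28|z_c|$. Then $x_q$ is the Weber point for the weights $(30+q,\,1+30q,\,28+28q)$. It is $a$ for small $q$ and $b$ for large $q$. For $q=1$ it is $c$, because $56>31\sqrt3$. Hence $L\ge2\operatorname{diam}A=2\sqrt3\,R$.

The order $a,c,b$ persists if the side $ab$ is shortened slightly. The trajectory then moves farther from its endpoint than it was at the start, so it is not self-contracted.

## 4 Characterization in the plane

In Theorem 2.3, the implication $4\Rightarrow1$ is Theorem 2.2, and $1\Rightarrow2$ is trivial. We prove $3\Rightarrow4$ and $2\Rightarrow3$. In this section $|x|$ is the Euclidean length of a vector $x$.

If $\alpha$ is not an atom of $m$, then $\gamma$ has a derivative $\varphi_\alpha$ at $e_\alpha$. Let $|\beta-\alpha|\le\pi/2$, and let $I$ be the closed interval between $\alpha$ and $\beta$. By (2.2),
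$$b(\alpha,\beta):=h(\beta)-\varphi_\alpha(e_\beta)=2\int_I|\sin(\beta-\theta)|\,dm(\theta)\le2|\sin(\beta-\alpha)|\,m(I).\tag{4.1}$$

### 4.1 Sufficiency

Let $m$ have an $A_1$ density $w$ with constant $K$. We verify (3.9). Write $X+tv=|X+tv|\,e_\alpha$ with $\alpha=\alpha(t)$. Differentiating (2.2) gives, for almost every $t$,
$$g'=\varphi_\alpha(v),\qquad g\,g''=2h(\alpha)\,w(\alpha)\,\ell_\alpha(v)^2 .$$
Choose the sign so that $\pm v=e_\beta/h(\beta)$ with $|\beta-\alpha|\le\pi/2$. If $\alpha$ is a Lebesgue point of $w$, then
$$m(I)\le K|\beta-\alpha|\,w(\alpha)\le\tfrac\pi2K|\sin(\beta-\alpha)|\,w(\alpha).$$
By (4.1),
$$1-|g'|\le\frac{b(\alpha,\beta)}{h(\beta)}\le\pi K\,h(\beta)\,w(\alpha)\,\ell_\alpha(v)^2 .$$
Since $h$ is bounded above and away from zero, (3.9) follows. Lemma 3.5 now proves $3\Rightarrow4$.

### 4.2 Prescribing points of a trajectory

A *Weber function* is a function $\sum_a w_a\gamma(x-a)$ with finitely many points $a$ and positive weights $w_a$.

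**Lemma 4.1.** *Let $f$ be a Weber function with point set $A_0$. Let $x_1,\dots,x_N\in\mathbb R^2$, $N\ge2$, have values $f_j=f(x_j)$ with $0<f_1<\dots<f_N\le2f_1$, and put $H=f_N-f_1$. Suppose that*
$$\Phi_{ij}:=f(x_i)+f(2x_j-x_i)-2f(x_j)<\frac{(f_i-f_j)^2}{10H}\qquad(i\ne j),\tag{4.2}$$
*and that $A=A_0\cup\{x_1,\dots,x_N\}\cup\bigcup_j(2x_j-A_0)$ is not collinear. Then there are an instance on $A$, with $S=\mathbb R^2$ and a polyhedral error norm, and budgets $z^*<B_1<\dots<B_N$, such that $x_j$ is the unique most robust location for $B_j$.*

*Proof.* Let
$$\Psi(y)=7f_1-2(y-f_1)+\frac{(y-f_1)^2}{2H}.$$
The numbers $\lambda_j=-\Psi'(f_j)$ lie in $[1,2]$ and decrease strictly, and $\Psi(f_j)/f_j\in[5/2,7]$. So the equations $c_j-c_j'=\lambda_j$ and $c_j+c_j'=\Psi(f_j)/f_j$ have solutions $c_j,c_j'\in(0,5)$. For $\zeta>0$ define the Weber functions
$$G_j(x)=c_jf(2x_j-x)+c_j'f(x)+\zeta\gamma(x-x_j).$$
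Then
$$G_j(x_i)=\Psi(f_i)-\frac{(f_i-f_j)^2}{2H}+c_j\Phi_{ij}+\zeta\gamma(x_i-x_j).$$
By (4.2), we can fix $\zeta$ so small that $G_j(x_i)\le\Psi(f_i)=G_i(x_i)$ for all $i,j$.

Write $G_j=\sum_{a\in A}\nu_{ja}d_a$ and set $\|z\|^\circ=\max_j\sum_a\nu_{ja}|z_a|$. Every $a\in A$ has positive weight in some $G_j$. So this is a polyhedral absolute norm, and we take its dual as the error norm. Then $D=\max_jG_j$ and $D(x_j)=G_j(x_j)$. With $q_j=1/\lambda_j$,
$$f(x)+q_jG_j(x)=q_jc_j\big(f(x)+f(2x_j-x)\big)+q_j\zeta\gamma(x-x_j).$$
The bracket is minimal at $x_j$, by convexity. Hence
$$(f+q_jD)(x)\ge(f+q_jD)(x_j)+\tfrac\zeta2\gamma(x-x_j)\quad\text{for all }x.$$
Let $\hat\omega$ consist of the weights of $f$ on $A_0$, and of positive weights with sum less than $\zeta/2$ on $A\setminus A_0$. Then $x_j$ is the unique minimizer of $F+q_jD$, and Proposition 2.1 applies. □

### 4.3 Necessity

Suppose that statement 3 of Theorem 2.3 fails. We find a direction in which $\gamma$ is much flatter than it is on average nearby, and use it to build a zigzag that satisfies (4.2).

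Let $\eta$ be the reciprocal of a large integer. The constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\gamma$. Fix $t_0\in(0,1/10]$ with $8t_0\,m([0,\pi))\le\min h$.

*Step 1: a flat direction.* For almost every $\alpha$, the limit
$$m'(\alpha)=\lim_{s\to0}\frac{m([\alpha-s,\alpha+s])}{2s}$$
exists, is finite, and equals the density of the absolutely continuous part of $m$ [15, Chapter 7]. Such an $\alpha$ is not an atom, and $\mu(\alpha)=\sup_{s>0}m([\alpha-s,\alpha+s])/s$ is finite and positive.

If $\mu\le Km'$ held almost everywhere, then $m(I)\le K|I|\operatorname{ess\,inf}_Im'$ would hold for all intervals $I$. This would give statement 3. Hence some $\alpha$ has $m'(\alpha)<\eta^2\mu(\alpha)$.

We can also require $m([\alpha-t_0,\alpha+t_0])\gtrsim1$. If $m$ has full support, this holds for all $\alpha$, by periodicity. Otherwise we use, for every $\eta$, one fixed $\alpha$ outside the support and at distance less than $t_0$ from it.

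The ratio $m([\alpha-s,\alpha+s])/s$ is $\lesssim1$ for $s\ge t_0$ and $\gtrsim1$ for $s=t_0$. It is therefore $\gtrsim\mu(\alpha)$ at some $s=t\le t_0$. After a rotation and possibly a reflection, we may assume that $\alpha=0$ and that, with $\mu=\mu(0)$,
$$m([0,t])\gtrsim\mu t,\qquad m([-s,s])\le\mu s\ \text{ for all }s>0,\qquad m([-s,s])\le2\eta^2\mu s\ \text{ for small }s.\tag{4.3}$$
Put $\varepsilon=\mu t^2$. The first inequality shows that $\varepsilon\lesssim1$.

*Step 2: many ordinary directions.* The weak type maximal inequality [15, Chapter 7] says that the maximal function of a finite measure of mass $M$ exceeds $y$ on a set of length at most $3M/y$. Apply it to the restriction of $m$ to $[0,3t]$. It gives a set of $\beta\in(t,2t)$, of length at least $t/2$, on which
$$m([\beta-s,\beta+s])\lesssim\mu s\quad\text{for all }s>0.\tag{4.4}$$
For $s\ge t$, this bound follows directly from (4.3).

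Some subinterval of length $\eta t$ meets this set in length at least $\eta t/2$. Let $\delta>0$ be small; it is chosen last. A maximal $\delta t$-separated subset of the intersection gives angles $\beta_1<\dots<\beta_N$ that satisfy (4.4) and
$$\beta_{j+1}-\beta_j\ge\delta t,\qquad\beta_N-\beta_1\le\eta t,\qquad N\ge\eta/(4\delta).$$

*Step 3: a Weber function with two points.* Let
$$f(x)=\gamma(x+e_0)+\lambda\gamma(x-e_{\beta_1}),\qquad\lambda=1-\frac{b(0,\beta_1)}{h(\beta_1)}.$$
By (4.1) and the choice of $t_0$, we have $1/2\le\lambda\le1$. Put $p_j=\xi_je_0$ with $\xi_j=\sin(\beta_j-\beta_1)/\sin\beta_j$. Then
$$e_{\beta_1}-p_j=\frac{\sin\beta_1}{\sin\beta_j}\,e_{\beta_j},\qquad\xi_{j+1}-\xi_j\gtrsim\delta,\qquad0\le\xi_j\lesssim\eta .$$
The derivative of $f$ at $p_j$ is $g_j=\varphi_0-\lambda\varphi_{\beta_j}$. It satisfies
$$g_j(e_0)=\frac{h(0)}{h(\beta_1)}\,b(0,\beta_1)+\lambda\,b(\beta_j,0),\qquad g_j(e_{\beta_j})=\frac{h(\beta_j)}{h(\beta_1)}\,b(0,\beta_1)-b(0,\beta_j).$$
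By (4.1) and (4.3), all these values of $b$ are $O(\varepsilon)$, while
$$b(0,\beta_1)+b(\beta_j,0)\ge2\int_{[0,t]}\big(\sin(t-\theta)+\sin\theta\big)\,dm(\theta)\gtrsim\varepsilon .$$
Moreover, $h$ is Lipschitz, and $b(0,\cdot)$ is Lipschitz on $[0,2t]$ with constant $2m([0,2t])\le4\mu t$. Hence
$$g_j(e_0)\asymp\varepsilon,\qquad|g_j(e_{\beta_j})|\lesssim\eta\varepsilon .\tag{4.5}$$

Next consider the remainder $T_j(Z)=f(p_j+Z)-f(p_j)-g_j(Z)\ge0$. Let $X=ce_\theta$, where $c\ge1/2$ and $\theta$ is not an atom, and let $|Z|\le1/4$. The angle between $X$ and $X+Z$ is at most $s=4|\ell_\theta(Z)|$. So (4.1) gives
$$\gamma(X+Z)-\varphi_\theta(X+Z)\le2|\ell_\theta(Z)|\,m([\theta-s,\theta+s]).$$
Apply this to the two terms of $f$, using (4.3) and (4.4). We obtain
$$T_j(Z)\lesssim\mu\big(\eta^2\ell_0(Z)^2+\ell_{\beta_j}(Z)^2\big),\tag{4.6}$$
provided that $|Z|\le1/4$ and $|\ell_0(Z)|$ is below a positive threshold independent of $\delta$.

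*Step 4: the zigzag.* Define
$$z_j=e_{\beta_j}-\frac{g_j(e_{\beta_j})}{g_j(e_0)}\,e_0,\qquad\sigma=\delta\eta^{-5/4},\qquad x_j=p_j+(-1)^j\sigma z_j .$$
Then $g_j(z_j)=0$, and $z_j=e_{\beta_j}+O(\eta)e_0$ by (4.5). For all $i,j$ it follows that
$$|\ell_0(z_i)|\lesssim t,\qquad|\ell_{\beta_j}(z_i)|\lesssim\eta t,\qquad|\ell_{\beta_j}(e_0)|\lesssim t .$$
For small $\eta$, and then small $\delta$, inequality (4.6) applies to $Z=x_i-p_j$ and to $Z=2x_j-x_i-p_j$. In both cases it gives
$$T_j(Z)\lesssim\varepsilon\big(\eta^2\sigma^2+(\xi_i-\xi_j)^2\big)=\varepsilon\big(\eta^{-1/2}\delta^2+(\xi_i-\xi_j)^2\big).\tag{4.7}$$
The linear terms cancel in $\Phi_{ij}$, and $T_j\ge0$. Since $|\xi_i-\xi_j|\gtrsim\delta$ for $i\ne j$, we get
$$\Phi_{ij}\lesssim\varepsilon\,\eta^{-1/2}(\xi_i-\xi_j)^2\qquad(i\ne j).$$

By convexity and (4.5), $f(p_i)-f(p_j)\asymp\varepsilon(\xi_i-\xi_j)$ for $i>j$. By (4.7) with $i=j$, we have $0\le f(x_j)-f(p_j)\lesssim\varepsilon\eta^{-1/2}\delta^2$. As $\delta\to0$, this is negligible compared with $\varepsilon\delta$. So for small $\delta$, in the notation of Lemma 4.1,
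$$f_i-f_j\asymp\varepsilon(\xi_i-\xi_j)\quad(i>j),\qquad H\lesssim\varepsilon\eta\lesssim\eta,\qquad f_1\gtrsim1 .$$
Consequently $H\Phi_{ij}\lesssim\eta^{1/2}(f_i-f_j)^2$. For small $\eta$ this gives (4.2), and also $f_N\le2f_1$. The points $-e_0$, $e_{\beta_1}$ and $x_1=-\sigma e_{\beta_1}$ are not collinear.

Lemma 4.1 now yields an instance whose trajectory visits $x_1,\dots,x_N$ in this order. Its demand points lie in a disc of radius $O(1)$, so $R\lesssim1$. On the other hand, $|z_j+z_{j+1}|\ge1$, and so
$$L\gtrsim\sum_j|x_{j+1}-x_j|\ge(N-1)\sigma-\xi_N\gtrsim\eta^{-1/4}.$$
Since $\eta$ can be arbitrarily small, statement 2 fails. This completes the proof of Theorem 2.3. □

### 4.4 Particular distances

*Proof of Corollary 2.4.* For $1<p\le2$, combine Lemma 3.5 with Theorem 2.2. For $p=1$ and $p=\infty$ the planar norm is not strictly convex, so (3.1) fails. For $2<p<\infty$, take $u=(1,0)$ and $v=((1-y^p)^{1/p},y)$. Then $\gamma(v-u)\ge y$ and $b=O(y^p)$ as $y\downarrow0$, so (3.1) fails for every $\kappa$. In all these cases Theorem 2.3 gives planar instances with $L/R$ arbitrarily large. They embed in $\mathbb R^n$, with $S$ a coordinate plane. □

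Uniform convexity is not enough for a length bound. Every combination $c_1l_1+c_2l_2$ with $c_1,c_2>0$ is uniformly convex, but its curvature measure has atoms.

For the Manhattan metric, which is the case treated in detail in [4], a single instance can have infinite length.

**Example 4.2.** Let $\gamma=l_1$, $S=\mathbb R^2$ and $A=\{(\pm1,\pm1)\}$. Give weight $2$ to the two left points and weight $1$ to the two right points. On the square $[-1,1]^2$, writing $x=(\xi,y)$, we have $d_a(x)=2-a^\top x$ and $F(x)=12+2\xi$.

For $j\ge1$ let $\xi_j=-2^{-j}$ and $x_j=(\xi_j,(-1)^j/2)$, and put
$$G_j(x)=16-2\xi+\xi^2-(\xi-\xi_j)^2+4^{-j-2}\gamma(x-x_j).$$
For $i\ne j$ we have $|\xi_i-\xi_j|\ge2^{-j-1}$ and $\gamma(x_i-x_j)<2$. Hence $G_j(x_i)\le G_i(x_i)$.

Each $G_j$ is a maximum of four affine functions $c+g^\top x$ with $15\le c\le17$ and $|g_1|+|g_2|\le4$. On the square, such a function equals $\sum_a\nu_ad_a(x)$ with $\nu_a=c/8-a^\top g/4>0$. Let $\|z\|^\circ$ be the supremum of $\sum_a\nu_a|z_a|$ over all these vectors $\nu$. This is an absolute norm, and $D=\sup_jG_j$ on the square.

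For $q_j=1/(1+2^{-j})$, the function $F+q_jG_j$ is, on the square, a constant plus a positive multiple of $\gamma(x-x_j)$. So $x_j$ is a strict local minimizer of the convex function $F+q_jD$, and hence its unique minimizer. As the budget increases, the most robust location therefore alternates infinitely often between the lines $y=1/2$ and $y=-1/2$, and $L=\infty$.

## 5 Conclusions and extensions

Under condition (C), and in particular for Euclidean distances, the most robust location travels at most a constant multiple of $R$. One consequence is that, for each instance and each $\epsilon\in(0,1)$, a list of $O(\kappa^{-2}/\epsilon)$ sites comes within $\epsilon R$ of the most robust location for every budget $B>z^*$. Any maximal $\epsilon R$-separated subset of the trajectory is such a list.

Particular error norms give the classical curves mentioned in the introduction. For a weighted maximum norm, $D$ is a second Weber function, and $x_q$ is the Weber point along a segment of weight vectors. For the sum of absolute errors, $D=\max_ad_a$, and $x_q$ is the cent-dian.

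Three questions remain open. First, we have not tried to optimize the constant in Theorem 2.2, and for Euclidean distances it is far from the lower bound $2\sqrt3$ of Example 3.6. Second, the long trajectories use specially built error norms, so a fixed standard error norm may admit a bound for a larger class of distances. Third, we have treated only symmetric distances, and the reflection in Lemma 4.1 is not available for general gauges.

## 6 Appendix

*Proof of Lemma 3.1.* Put $\zeta=\gamma(v-u)\le2$. Condition (C) with $X=u$ and $Y=v$ reads $2b\ge\kappa\zeta(\zeta-b)$. Hence $\kappa\zeta^2\le2b+\kappa\zeta b\le4b$, which is (3.1).

If $b\ge\theta/2$, the right side of (3.2) is at least $2$, and there is nothing to prove. Let $b<\theta/2$. For $\sigma=\pm\theta$ put
$$u_\sigma=u+\frac{v-u}\sigma .$$
Then $v=(1-\sigma)u+\sigma u_\sigma$ and $\gamma(u_\sigma)\ge\psi(u_\sigma)=1-b/\sigma\ge1/2$. Since $1-\sigma\ge0$, we have $\psi\in\partial\gamma((1-\sigma)u)$. Condition (C) with $X=(1-\sigma)u$ and $Y=v$ gives
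$$(2-\sigma)\,b\ge\kappa\theta^2\,\gamma(u_\sigma)\big(\gamma(u_\sigma)-\psi(u_\sigma)\big).$$
For $\sigma=\theta$, use $\gamma(u_\sigma)\ge1/2$ and $\psi(u_\sigma)\le1$ to obtain $\gamma(u_\sigma)\le1+4b/(\kappa\theta^2)$. For $\sigma=-\theta$, use $\gamma(u_\sigma)\ge1$ to obtain
$$\gamma(u_\sigma)\le1+\frac b\theta+\frac{3b}{\kappa\theta^2}\le1+\frac{4b}{\kappa\theta^2}.$$
Replacing $\varphi$ by $-\varphi$ if necessary, assume that $\varphi(u)\ge0$. From $\varphi(u_\sigma)\le\gamma(u_\sigma)$ we get, for both signs,
$$\varphi(u)\pm\frac{\varphi(v-u)}\theta\le1+\frac{4b}{\kappa\theta^2}.$$
This is (3.2). □
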